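\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\op}[1]{\|#1\|_{2\to 2}}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\title{Random Quadratic Forms with Dependence:\\ A Short Proof by Self-Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform bounds on the deviations of $\|A\bxi\|_2^2$ over a set of matrices are a standard route to restricted isometries and random projections. Banerjee, Gu, Sivakumar, and Wu stated such a bound for dependent sub-Gaussian processes, extending a theorem of Krahmer, Mendelson, and Rauhut. In this paper, we give a short, self-contained proof that uses no decoupling, symmetrization, contraction, or majorizing measure theorem. Splitting a matrix according to the size of its singular values shows that the quadratic process, divided by one random scalar, has sub-Gaussian increments in the operator norm. Ordinary chaining then gives the bound. The argument covers all sub-Gaussian martingale difference sequences. The statement of Banerjee et al.\ needs one correction: when the conditional variances are random, it can fail unless the quadratic form is centered with them. We prove the corrected statement with the original parameters, and we determine exactly when the original centering is valid.
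\end{abstract}

\section{Introduction}
\label{sec:intro}

The Johnson-Lindenstrauss (J-L) Lemma and the Restricted Isometry Property (RIP) both say that many random quadratic forms are simultaneously close to their means. Given a set $\cA$ of $(m\times n)$ matrices and a random vector $\bxi\in\R^n$, the quantity to control is
\[
C_{\cA}(\bxi)=\sup_{A\in\cA}\left|\|A\bxi\|_2^2-\E\|A\bxi\|_2^2\right|.
\]
Krahmer, Mendelson, and Rauhut~\cite{kmr} bounded it for independent sub-Gaussian entries. The main theorem of Banerjee, Gu, Sivakumar, and Wu~\cite[Theorem 5]{bgsw} concerns entries that depend on a latent process. It asserts that, for all $\varepsilon>0$,
\begin{equation}
\P\big(C_{\cA}(\bxi)\ge c_1M+\varepsilon\big)\le 2\exp\left(-c_2\min\left\{\frac{\varepsilon^2}{V^2},\frac{\varepsilon}{U}\right\}\right),
\label{eq:target}
\end{equation}
where
\[
M=\gamma(\gamma+d_F),\qquad V=d(\gamma+d_F),\qquad U=d^2 .
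\]
Here $\gamma=\gamma_2(\cA,\op{\cdot})$ is Talagrand's functional, and $d$ and $d_F$ are the radii of $\cA$ in the operator and Frobenius norms.

As printed, this theorem is false, because a latent scale shared by all the entries does not average out (Example~\ref{ex:scale}). We prove the bound, with the same $M,V,U$ and for the whole class of processes in~\cite{bgsw}, when $\|A\bxi\|_2^2$ is centered using the conditional variances. If these variances are deterministic, the result is exactly~\eqref{eq:target}. If they are random, we obtain a necessary and sufficient condition for~\eqref{eq:target}, so no valid case of the original statement is lost.

For conditionally independent entries, one could condition on the latent process and quote the independent case. That only moves the difficulty, so we compare with the proofs for independent entries as well. The arguments in~\cite{kmr,bgsw} decouple the off-diagonal terms and chain the resulting bilinear form. They reduce the diagonal terms to the Gaussian case by symmetrization, contraction, and de-symmetrization. They also rely on a second, Gaussian, decoupling inequality and on the majorizing measure theorem. The simplest earlier proof we know is Dirksen's~\cite[Theorem 6.5]{dirksen}. It uses the Hanson-Wright inequality at the root of the chain and ends by solving a quadratic inequality, but it still has to reduce the chaos, including its diagonal, to a decoupled one. Dai, Su, Ulyanov, and Wang~\cite{dsuw} recover the bound from a decoupling inequality that covers the diagonal, together with majorizing measures and chaining.

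Our proof omits the reduction to a decoupled chaos altogether. In its place is a self-normalized form of the Hanson-Wright inequality (Lemma~\ref{lem:sn}), which follows from the usual form in a few lines. We have not found this lemma, or this use of it, in the literature. Its proof is a matrix analogue of the familiar separation of a coefficient vector into its largest entries and the rest~\cite{ms,mendelson}. The other ingredients are known. The chaining is Talagrand's~\cite{talagrand}, started at a level that depends on the confidence as in~\cite{kmr,dirksen}. The closing quadratic inequality appears in~\cite[Corollary 3.3]{kmr} and~\cite{dirksen}. We prove the Hanson-Wright inequality~\cite{hw,rv} itself in Appendix~\ref{app:hw}, following Ziemann's Gaussian replacement argument~\cite{ziemann}; see also~\cite{skorski}. The proof of the main theorem therefore quotes no outside result.

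\medskip
\noindent{\bf Notation.} We write $A_j$ for the $j$-th column of $A$, and set $d=\sup_{A\in\cA}\op{A}$ and $d_F=\sup_{A\in\cA}\|A\|_F$. A sequence of sets $T_r\subseteq\cA$, $r\ge0$, is admissible if $|T_0|=1$ and $|T_r|\le 2^{2^r}$. Then
\[
\gamma=\inf\,\sup_{A\in\cA}\sum_{r\ge0}2^{r/2}\min_{B\in T_r}\op{A-B},
\]
with the infimum taken over admissible sequences. We assume $0<d<\infty$ and $\gamma<\infty$, since otherwise there is nothing to prove. All our random suprema are of continuous functions of $A$, and so are measurable.

\section{Setup and Preliminaries}
\label{sec:setup}

The hypotheses of~\cite{bgsw} relate $\bxi=(\xi_1,\dots,\xi_n)$ to a latent process $F=(F_1,\dots,F_n)$:
\begin{description}
\item[(SP-1)] Given $F_{1:i}$, the variable $\xi_i$ has mean zero, and $\P(|\xi_i|>\tau\mid F_{1:i})\le2e^{-\tau^2/L^2}$ for all $\tau\ge\tau_0$.
\item[(SP-2)] There are non-decreasing indices $\varrho(i)\le i$ with $\xi_i\perp\xi_{1:(i-1)}\mid F_{1:\varrho(i)}$ and $\xi_i\perp F_{(\varrho(i)+1):n}\mid F_{1:\varrho(i)}$.
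\end{description}
Here $L$ and $\tau_0$ are constants, and a prior $F_0$ may be included in every history. We read (SP-2) as independence from the whole block of variables, which is how it is used in~\cite[Proposition 4]{bgsw}.\footnote{Pairwise independence would not suffice, even with unit variances and trivial $F$. Let $\bxi$ list the $n=2^k-1$ nonempty products of $k$ independent random signs, and let $\cA=\{n^{-1/2}(1,\dots,1)\}$. Then $M=0$ and $V=U=1$, but $C_{\cA}(\bxi)=n-1$ with probability at least $1/(n+1)$.} Our proof needs only the following weaker property.

\begin{defn}
The process $\bxi$ satisfies (MD) with constant $K>0$ if it is adapted to a filtration $\cH_0\subseteq\dots\subseteq\cH_n$ and, for every $i$,
\[
\E[\xi_i\mid\cH_{i-1}]=0,\qquad \E[e^{\xi_i^2/K^2}\mid\cH_{i-1}]\le2 .
\]
Its conditional variances are $v_i=\E[\xi_i^2\mid\cH_{i-1}]$. By Jensen's inequality, $v_i\le K^2$.
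\end{defn}

\begin{prop}
\label{prop:md}
(SP-1) and (SP-2) imply (MD) with $K=3\max\{L,\tau_0\}$ and $v_i=\E[\xi_i^2\mid F]$.
\end{prop}
\begin{proof}
Integrating the tail in (SP-1) gives $\E[e^{\xi_i^2/K^2}\mid F_{1:i}]\le e^{\tau_0^2/K^2}+2L^2/(K^2-L^2)\le2$. Since $\varrho(i)\le i$, this bound and the zero mean also hold given $F_{1:\varrho(i)}$. Put $\cH_{i-1}=\sigma(\xi_{1:(i-1)},F_{1:\varrho(i)})$ for $i\le n$, and $\cH_n=\sigma(\bxi,F)$. These $\sigma$-fields increase because $\varrho$ is non-decreasing. By (SP-2), $\xi_i$ has the same conditional law given $\cH_{i-1}$, given $F_{1:\varrho(i)}$, and given $F$.
\end{proof}

The next example shows that the centering has to involve the $v_i$.

\begin{exam}
\label{ex:scale}
Let $F_1=\dots=F_n=\beta$ be uniform on $\{1,2\}$, and let $\xi_i=\beta s_i$, where the $s_i$ are independent random signs, independent of $\beta$. Then (SP-1) and (SP-2) hold with $\varrho(i)=i$, and $|\xi_i|\le2$. For $\cA=\{I/\sqrt n\}$ we have $M=0$ and $V^2=U=1/n$, while $C_{\cA}(\bxi)=|\beta^2-5/2|=3/2$ always. At $\varepsilon=1$, inequality~\eqref{eq:target} reads $1\le2e^{-c_2n}$, which fails for large $n$. The same process contradicts the symmetrization step~\cite[Lemma 1]{bgsw}, taken with $g(x)=x^2$, $w_i=1/n$, and $H(x)=x$.
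\end{exam}

Accordingly, we separate the fluctuations of the quadratic form from those of the variances:
\[
Z_{\cA}(\bxi)=\sup_{A\in\cA}\Big|\|A\bxi\|_2^2-\sum_{j}v_j\|A_j\|_2^2\Big|,\qquad
W_{\cA}(\bxi)=\sup_{A\in\cA}\Big|\sum_{j}(v_j-\E v_j)\|A_j\|_2^2\Big|.
\]
In the setting of Proposition~\ref{prop:md} with entries independent given $F$, the centering in $Z_{\cA}(\bxi)$ is $\E[\|A\bxi\|_2^2\mid F]$. Martingale differences are orthogonal, so under (MD) we have $\E\|A\bxi\|_2^2=\sum_j(\E v_j)\|A_j\|_2^2$. The triangle inequality then gives
\begin{equation}
|C_{\cA}(\bxi)-W_{\cA}(\bxi)|\le Z_{\cA}(\bxi).
\label{eq:cwz}
\end{equation}

\section{Main Results}
\label{sec:result}

\subsection{The Main Result: Warm-up}

For any $(n\times n)$ matrix $S$, not necessarily symmetric, define
\[
q(S)=\bxi^TS\bxi-\sum_{i}v_iS_{ii}.
\]
With $Q_A=q(A^TA)$, we have $Z_{\cA}(\bxi)=\sup_{A\in\cA}|Q_A|$. The map $q$ is linear and vanishes on antisymmetric matrices such as $A^TB-B^TA$. Hence
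\begin{equation}
Q_A-Q_B=q(S)\qquad\text{for}\qquad S=(A-B)^T(A+B).
\label{eq:diff}
\end{equation}
At confidence $1-e^{-u}$, the Hanson-Wright inequality bounds $q(S)$ by a multiple of $\sqrt u\,\|S\|_F+u\op{S}$. Chaining the second term would produce the larger functional $\gamma_1$. We will replace that term by the random quantity $\sqrt u\,\|S\bxi\|_2$. For the matrix in~\eqref{eq:diff}, this is at most $\sqrt u\,\op{A-B}$ times a random factor common to all pairs $A,B$, and a common factor passes through chaining unchanged.

\subsection{A Single Quadratic Form}

We start from the following normalized Hanson-Wright inequality, proved in Appendix~\ref{app:hw}.

\begin{lemm}
\label{lem:hw}
Let $\bxi$ satisfy (MD) with $K=1$. If $\op{S}\le1$ and $\|S\|_F^2\le u$, then $\P(q(S)>33u)\le e^{-u}$.
\end{lemm}

The next lemma is the key step. A matrix has few large singular values, so $\bxi$ has a short projection on the corresponding directions, and there the Cauchy-Schwarz inequality is enough.

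\begin{lemm}
\label{lem:sn}
Let $\bxi$ satisfy (MD) with $K=1$. For every $(n\times n)$ matrix $S$ and every $u>0$,
\[
\P\Big(|q(S)|>34\sqrt u\,\big(\|S\bxi\|_2+\|S\|_F\big)\Big)\le3e^{-u}.
\]
\end{lemm}
\begin{proof}
The case $S=0$ is trivial, and otherwise we may rescale so that $\|S\|_F^2=u$. Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors of $S$ whose singular values exceed $1$. It has rank at most $u$. Thus $\Pi$ and $R=(I-\Pi)S$ both have operator norm at most $1$ and squared Frobenius norm at most $u$. Apply Lemma~\ref{lem:hw} to $R$, $-R$, and $\Pi$, and recall that $0\le v_i\le1$. With probability at least $1-3e^{-u}$,
\[
|q(R)|\le33u\qquad\text{and}\qquad\|\Pi\bxi\|_2^2\le q(\Pi)+\operatorname{Tr}\Pi\le34u .
\]
Also $\sum_i|(\Pi S)_{ii}|\le\|\Pi\|_F\|S\|_F\le u$. On this event, therefore,
\[
|q(S)|=\Big|q(R)+\langle\Pi\bxi,S\bxi\rangle-\sum_iv_i(\Pi S)_{ii}\Big|\le34u+\sqrt{34u}\,\|S\bxi\|_2 .
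\]
The claim follows because $u=\sqrt u\,\|S\|_F$.
\end{proof}

\subsection{The Main Result}

\begin{theo}
\label{theo:main}
Let $\cA$ be a set of $(m\times n)$ matrices. Let $\bxi$ satisfy (SP-1) and (SP-2), or more generally (MD). There are constants $c_1,c_2>0$, depending only on $K$, such that for all $\varepsilon>0$,
\begin{equation}
\P\big(Z_{\cA}(\bxi)\ge c_1M+\varepsilon\big)\le2\exp\left(-c_2\min\left\{\frac{\varepsilon^2}{V^2},\frac{\varepsilon}{U}\right\}\right).
\label{eq:main}
\end{equation}
\end{theo}
\begin{proof}
Write $Z=Z_{\cA}(\bxi)$ and $c_1=6\cdot10^5K^2$. It suffices to show that
\begin{equation}
\P\big(Z>c_1(M+\sqrt u\,V+uU)\big)\le e^{-u}\qquad\text{for all }u\ge1 .
\label{eq:u}
\end{equation}
Indeed, take $u=\min\{\varepsilon^2/(3c_1V)^2,\ \varepsilon/(3c_1U)\}$, so that $c_1(\sqrt u\,V+uU)<\varepsilon$. The probability in~\eqref{eq:main} is then at most $2e^{-u/2}$, by~\eqref{eq:u} if $u\ge1$ and trivially if $u<1$. To prove~\eqref{eq:u}, we rescale $\bxi$ so that $K=1$.

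\smallskip
\noindent{\bf Increments.} Let $N=\sup_{A\in\cA}(\|A\bxi\|_2+\|A\|_F)$. For $A,B\in\cA\cup\{0\}$, the matrix $S$ in~\eqref{eq:diff} satisfies $\|S\bxi\|_2+\|S\|_F\le2N\op{A-B}$. By Lemma~\ref{lem:sn}, for all $t>0$,
\begin{equation}
\P\big(|Q_A-Q_B|>68\sqrt t\,N\op{A-B}\big)\le3e^{-t}.
\label{eq:inc}
\end{equation}

\smallskip
\noindent{\bf Chaining.} Choose an admissible sequence $(T_r)$ for which the supremum in the definition of $\gamma$ is at most $\gamma+d$. Let $\ell\ge0$ be the integer with $u\le2^\ell<2u$, and redefine $T_{\ell-1}=\{0\}$. For each $r\ge\ell$, apply~\eqref{eq:inc} with $t=4\cdot2^r$ to every pair in $T_r\times T_{r-1}$. There are at most $4^{2^r}$ such pairs, and $4e^{-4}<1/13$. So the total failure probability is at most
\[
3\sum_{r\ge\ell}13^{-2^r}\le\frac{13}{4}\cdot13^{-2^\ell}\le4^{-2^\ell}\le e^{-u}.
\]
Suppose no failure occurs. Fix $A\in\cA$, and for $r\ge\ell-1$ let $\pi_r$ be a point of $T_r$ nearest to $A$. Then $Q_{\pi_{\ell-1}}=0$ and $\pi_r\to A$. Telescoping, and using $\op{\pi_r-\pi_{r-1}}\le\op{A-\pi_r}+\op{A-\pi_{r-1}}$ for $r>\ell$, we get
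\[
|Q_A|\le136N\sum_{r\ge\ell}2^{r/2}\op{\pi_r-\pi_{r-1}}\le136N\Big(\sqrt{2u}\,d+(1+\sqrt2)(\gamma+d)\Big).
\]
Hence $Z\le\Gamma N$, where $\Gamma=544(\gamma+\sqrt u\,d)$.

\smallskip
\noindent{\bf Removing $N$.} For $A\in\cA$ we have $\|A\bxi\|_2^2\le Z+d_F^2$, so $N\le\sqrt Z+2d_F$. Therefore
\[
Z\le\Gamma\sqrt Z+2\Gamma d_F\le\tfrac12Z+\tfrac12\Gamma^2+2\Gamma d_F .
\]
Since $\cA$ is bounded, $Z$ is finite. Thus $Z\le\Gamma^2+4\Gamma d_F\le2\cdot544^2(M+\sqrt u\,V+uU)$, which proves~\eqref{eq:u}.
\end{proof}

\section{Implications of the Main Results}
\label{sec:app}

\subsection{Centering by the Unconditional Mean}

We now return to inequality~\eqref{eq:target} as it is printed in~\cite{bgsw}.

\begin{coro}
\label{cor:printed}
Let $\bxi$ satisfy (SP-1) and (SP-2), or more generally (MD).
\begin{enumerate}
\item[(a)] If the conditional variances $v_i$ are deterministic, then~\eqref{eq:target} holds with the constants of Theorem~\ref{theo:main}.
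\item[(b)] In general, \eqref{eq:target} holds if and only if it holds with $W_{\cA}(\bxi)$ in place of $C_{\cA}(\bxi)$. In each direction, the new constants depend only on the old ones and on $K$.
\end{enumerate}
\end{coro}
\begin{proof}
In case (a), $C_{\cA}(\bxi)=Z_{\cA}(\bxi)$. For (b), by~\eqref{eq:cwz} each of $C_{\cA}(\bxi)$ and $W_{\cA}(\bxi)$ is at most the other plus $Z_{\cA}(\bxi)$. Apply the assumed bound and~\eqref{eq:main}, each at $\varepsilon/2$, and take a union bound. The prefactor is restored by $\min\{1,4e^{-x}\}\le2e^{-x/2}$.
\end{proof}

Independent entries fall under part (a), which therefore contains the real case of~\cite[Theorem 3.1]{kmr}.

\subsection{Johnson-Lindenstrauss and RIP with Adaptive Entries}

The usual passage from quadratic forms to random matrices~\cite{kmr,bgsw} applies even when the law of each entry is chosen after seeing all the earlier ones.

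\begin{coro}
Let the entries of $X\in\R^{m\times p}$, listed row by row, satisfy (MD) with all conditional variances equal to $1$. Let $\Theta\subset\R^p$ be a set of unit vectors, and let $\delta\in(0,1)$ and $u\ge1$. There is a constant $c$, depending only on $K$, such that if $m\ge c\,\delta^{-2}(\gamma_2(\Theta,\|\cdot\|_2)^2+u)$, then with probability at least $1-e^{-u}$,
\[
\sup_{\theta\in\Theta}\Big|\frac1m\|X\theta\|_2^2-1\Big|\le\delta .
\]
\end{coro}
\begin{proof}
Let $\bxi$ list the entries of $X$, and let $\cA=\{m^{-1/2}I_m\otimes\theta^T:\theta\in\Theta\}$. The supremum above is $Z_{\cA}(\bxi)$. Here $d_F=1$, $d=m^{-1/2}$, and $\gamma=m^{-1/2}\gamma_2(\Theta,\|\cdot\|_2)$, so the claim follows from~\eqref{eq:u}.
\end{proof}

Taking $\Theta$ finite gives the J-L Lemma, and taking $\Theta$ to be the sparse unit vectors gives RIP.

\section{Conclusions}

The uniform bound on random quadratic forms follows from the bound for a single matrix, a splitting of singular values, and one chaining argument. The distribution of $\bxi$ enters only through Lemma~\ref{lem:hw} and the bound $v_i\le K^2$. This is why dependent entries need no tangent sequences, and why the proof for martingale differences is no longer than the proof for independent entries. Dependence affects only the centering, and its effect there is measured by $W_{\cA}(\bxi)$.

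\appendix
\section{Hanson-Wright for Stochastic Processes}
\label{app:hw}

As in~\cite{ziemann}, we replace the entries by Gaussians one at a time, starting from the last. We carry the diagonal terms along in the same step. The argument uses only (MD).

\begin{proof}[Proof of Lemma~\ref{lem:hw}]
{\bf One variable.} Suppose $\E X=0$ and $\E e^{X^2}\le2$, and let $v=\E X^2$. Then $\E e^{bX}\le e^{b^2}$ for all $b\in\R$. For $|b|\le1$, this follows from $e^x\le x+e^{x^2}$ and $\E e^{b^2X^2}\le2^{b^2}$. For $|b|>1$, it follows from $bX\le(b^2+X^2)/2$ and $\E e^{X^2/2}\le\sqrt2$. Next, for $|a|\le1$ the exponential series gives
\[
\E e^{aX^2}\le1+av+a^2(\E e^{X^2}-1)\le e^{av+a^2}.
\]
Combining the two bounds by Cauchy-Schwarz, for $|a|\le1/2$, $b\in\R$, and $G\sim N(0,1)$,
\begin{equation}
\E e^{a(X^2-v)+bX}\le e^{2a^2+2b^2}=e^{2a^2}\,\E e^{2bG}.
\label{eq:one}
\end{equation}

\smallskip
\noindent{\bf Replacement.} Write $(S+S^T)/64=\operatorname{diag}(a_1,\dots,a_n)+H$, where $H$ has zero diagonal. Then
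\[
|a_i|\le\frac1{32},\qquad\op{H}\le\frac1{16},\qquad\sum_ia_i^2+\|H\|_F^2\le\frac{u}{32^2}.
\]
Let $g\sim N(0,I_n)$ be independent of $\cH_n$. For $0\le i\le n$, define
\[
z^{(i)}=(\xi_1,\dots,\xi_i,2g_{i+1},\dots,2g_n),\qquad Y_i=\sum_{j\le i}a_j(\xi_j^2-v_j)+\langle z^{(i)},Hz^{(i)}\rangle,
\]
so that $Y_n=q(S)/32$ and $Y_0=4g^THg$. Since $H_{ii}=0$, we can write
\[
Y_i=w+a_i(\xi_i^2-v_i)+b\xi_i,\qquad Y_{i-1}=w+2bg_i,
\]
where $w$ and $b$ are measurable with respect to the $\sigma$-field generated by $\cH_{i-1}$ and $g_{i+1},\dots,g_n$. Applying~\eqref{eq:one} conditionally on this $\sigma$-field gives $\E e^{Y_i}\le e^{2a_i^2}\,\E e^{Y_{i-1}}$.

\smallskip
\noindent{\bf The Gaussian form.} The eigenvalues $\mu_j$ of $4H$ sum to zero and lie in $[-1/4,1/4]$. By rotation invariance, and since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
\[
\E e^{Y_0}=\prod_j(1-2\mu_j)^{-1/2}\le\exp\Big(\sum_j(\mu_j+2\mu_j^2)\Big)=e^{32\|H\|_F^2}.
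\]
Thus $\E e^{q(S)/32}\le\exp(2\sum_ia_i^2+32\|H\|_F^2)\le e^{u/32}$. Markov's inequality now gives $\P(q(S)>33u)\le e^{-u}$.
\end{proof}

\end{document}
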